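# The Uniform Error of Random Fourier Signature Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier Signature Features (RFSF), due to Tóth, Oberhauser and Szabó, approximate the signature kernel uniformly over sequences of bounded 1-variation. We determine the order of the error. Consider signature level $m$, sequences of 1-variation at most $V$ in a fixed ball of $\mathbb R^d$, the Gaussian kernel of unit bandwidth, and $n$ frequencies per level. The known guarantee is of order at least $m(2dV^2)^m\sqrt{d\log n/n}$. We show that for bounded $V$ and $n\gtrsim md$ the true order is
$$\frac{V^{2m}}{(m!)^2}\sqrt{\frac{md}{n}},$$
provided the ball has diameter at least $V$. The upper bound extends to all kernels covered by the original theorem. Its main ingredient is an anti-concentration property of order statistics, which prevents a path from aligning with the errors of all $m$ tensor factors at once. We also obtain a guarantee for the untruncated kernel, and show that as $V\to\infty$ the correct power of $V$ is $2\lfloor m/2\rfloor$.

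## 1. Introduction

The signature kernel [7, 11] compares sequences of different lengths by lifting them to the feature space of a static kernel and pairing their iterated sums. Its cost is quadratic in the length and in the number of sequences. Tóth, Oberhauser and Szabó [16] made both costs linear by placing an independent random Fourier feature (RFF) map in each tensor factor. The value of a uniform guarantee for this construction depends on four things:

- *Sample size.* The error should have the Monte Carlo rate $n^{-1/2}$.
- *Dimension.* Kernelization is meant to avoid the $d^m$ coordinates of a signature, so the error should not contain $d^m$.
- *Level.* Signatures decay factorially in $m$. A bound without this decay eventually exceeds the quantity being estimated.
- *Variation.* Long sequences have large 1-variation, so its exponent matters.

**The Known Guarantee.** Let $\mathcal E_m(V)$ be the largest level-$m$ error over sequences of 1-variation at most $V$ in a compact convex set $\mathcal X$. For a sub-Gaussian spectral measure $\Lambda$, the main theorem of [16] states that
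$$\mathbb P[\mathcal E_m(V)\ge\epsilon]\le m\Big(C_{d,\mathcal X}(\beta/\epsilon)^{\frac d{d+1}}+d\Big)\exp\Big(-\frac{c_\Lambda n\epsilon^2}{(d+1)\beta^2}\Big)\qquad(\epsilon<\beta), \tag{1.1}$$
with a $(1/m)$-subexponential tail for $\epsilon\ge\beta$. Here $\beta=m\big(2V^2(L^2\vee1)(\mathbb E_\Lambda\|w\|^2\vee d)\big)^m$, and $L$ is the Lipschitz constant of the static feature map. For the Gaussian kernel of unit bandwidth on a fixed domain, the error certified at confidence $1-\delta$ is of order at least $m(2dV^2)^m\sqrt{d\log(n/\delta)/n}$.

**Contribution.** We improve (1.1) in all four respects, for the same estimator and under the same hypothesis on the kernel.

1. Theorem 3.1 gives an error of order $(LV)^{2m}(m!)^{-2}\sqrt{m(d+\log(1/\delta))/n}$ for bounded $V$ and a fixed domain. In the Gaussian case, at fixed confidence, this gains a factor of order $(2d)^m(m!)^2\sqrt{m\log n}$.
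2. Theorem 3.2 holds for every $n$ and for all levels simultaneously. It lowers the exponent of $V$ to $2\lfloor m/2\rfloor$ and covers the untruncated kernel.
3. Theorem 3.4 gives matching lower bounds for the Gaussian kernel: in $(m,d,n,\delta)$ for bounded $V$, and in $(V,d,n,\delta)$ for fixed $m$.

**Related Work.** Bound (1.1) is restated in [15, Thm. 5.3] and [12], and we know of no sharper bound or of a lower bound for general $m$. Piatti, Cass and Turner [9] recover the lifted signature kernel as the infinite-width limit of a different random model. For RFF on $\mathbb R^d$ [10], the rate $n^{-1/2}$ with logarithmic dependence on the diameter is due to [13] for kernel values and to [14, 4] for derivatives. Inserting these results into the proof of (1.1) would remove $\log n$, but would leave $\beta$ unchanged.

Writing inner products of signatures as averages over order statistics goes back to Hambly and Lyons [6]; see also [3]. Ahle et al. [1] showed that the errors of $m$ independent sketches accumulate like $\sqrt m$ on a fixed tensor. Here we need this uniformly over all signatures. Our lower bounds use the second moment method for spiked covariances, as in [2].

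**Outline.** Section 2 fixes the setting, and Section 3 states and discusses the results. The proofs are in the appendices, with the main new argument in Appendix C.

## 2. Prerequisites

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\Delta_m(\ell)$ for the strictly increasing $m$-tuples in $[\ell]$. The norm $\|\cdot\|$ is the Hilbert norm of a vector or the operator norm of a linear map, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The letter $C$ denotes absolute constants that may change between lines. Other dependencies are displayed, as in $C(A)$.

Throughout, $\mathcal X\subset\mathbb R^d$ is bounded, with diameter $|\mathcal X|$. A sequence $\mathbf x=(x_1,\dots,x_{\ell_{\mathbf x}})$ has 1-variation $\|\mathbf x\|_{1\text{-var}}=\sum_i\|x_{i+1}-x_i\|$.

**Random Fourier Features.** Let $\mathsf k(x,y)=\mathsf k(x-y)=\mathbb E_{w\sim\Lambda}\cos\langle w,x-y\rangle$ for a probability measure $\Lambda$. Put $\Sigma=\mathbb E[ww^\top]$ and $L=\|\Sigma\|^{1/2}>0$. We assume that, for some $K<\infty$,
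$$\mathbb E\exp\big(\langle w,u\rangle^2/(KL)^2\big)\le2\quad\text{for all unit vectors }u. \tag{2.1}$$
Such a $K$ exists exactly when $\Lambda$ is sub-Gaussian, which is the hypothesis of [16]. Condition (2.1) implies $K\ge1$ and $\mathbb E\langle w,u\rangle^{2k}\le k!(KL)^{2k}$. The Gaussian kernel has $\Lambda=\mathcal N(0,L^2I)$, and we take $K^2=8/3$ for it in every dimension.

Draw $w_{pj}\sim\Lambda$ independently for $p\ge1$ and $j\in[n]$. (The sample size $n$ is called $\tilde d$ in [16].) The $p$-th RFF kernel is
$$\tilde{\mathsf k}_p(x,y)=\tilde{\mathsf k}_p(x-y)=\frac1n\sum_{j=1}^n\cos\langle w_{pj},x-y\rangle .$$

**Signature Kernels.** Given $\mathbf x,\mathbf y$, let $\delta^2_{i,j}f=f(x_{i+1},y_{j+1})-f(x_{i+1},y_j)-f(x_i,y_{j+1})+f(x_i,y_j)$. The level-$m$ signature kernel and its RFSF estimator are
$$\mathsf k_{\mathrm{Sig}_m}(\mathbf x,\mathbf y)=\sum_{\mathbf i,\mathbf j}\prod_{p=1}^m\delta^2_{i_p,j_p}\mathsf k,\qquad \tilde{\mathsf k}_{\mathrm{Sig}_m}(\mathbf x,\mathbf y)=\sum_{\mathbf i,\mathbf j}\prod_{p=1}^m\delta^2_{i_p,j_p}\tilde{\mathsf k}_p, \tag{2.2}$$
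where $\mathbf i\in\Delta_m(\ell_{\mathbf x}-1)$ and $\mathbf j\in\Delta_m(\ell_{\mathbf y}-1)$. Both equal $1$ at level $0$. Summing over $m\le M$ gives $\mathsf k_{\mathrm{Sig}_{\le M}}$ and $\tilde{\mathsf k}_{\mathrm{Sig}_{\le M}}$. We study
$$\mathcal E_m(V)=\sup_{\|\mathbf x\|_{1\text{-var}},\,\|\mathbf y\|_{1\text{-var}}\le V}\big|\tilde{\mathsf k}_{\mathrm{Sig}_m}(\mathbf x,\mathbf y)-\mathsf k_{\mathrm{Sig}_m}(\mathbf x,\mathbf y)\big|,$$
where the sequences take values in $\mathcal X$ and have arbitrary lengths.

## 3. Uniform Approximation by Random Fourier Signature Features

For $\delta\in(0,1)$, set
$$D_0=d+\log\frac1\delta,\qquad D=d\log(e+KL|\mathcal X|)+\log\frac1\delta,$$
and define the two scales
$$\kappa_m(V)=\frac{(LV)^{2m}}{(m!)^2},\qquad\kappa'_m(V)=4^{\lceil m/2\rceil}\frac{(LV)^{2\lfloor m/2\rfloor}}{(\lfloor m/2\rfloor!)^2}.$$
The first is the classical bound on $|\mathsf k_{\mathrm{Sig}_m}|$ itself.

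**A single level.** Our main result bounds the error relative to this scale.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds. Assume (2.1), let $m\ge1$, $V>0$ and $\delta\in(0,1)$, and suppose that*
$$\varepsilon:=CK^2(1+K^2LV)\sqrt{\frac{mD}{n}}\le1 .$$
*Then, with probability at least $1-\delta$,*
$$\mathcal E_m(V)\le\varepsilon\,\frac{(LV)^{2m}}{(m!)^2}.$$

All results of this section are proved in Appendix D. The delicate point in Theorem 3.1 is the factor $\sqrt m$. Each of the $m$ RFF maps has its own worst direction, in which its relative error is about $\sqrt{d/n}$. A path may visit these directions in order, which suggests a total of $m\sqrt{d/n}$.

However, the $p$-th factor sees the path at the $p$-th of $m$ ordered uniform times, and the laws of neighbouring order statistics are hard to distinguish. We show that rapidly changing directions therefore receive exponentially small weight. Along slowly changing directions, the independent errors cancel as in a random walk.

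**All levels at once.** The next bound is more elementary and does not use this cancellation. In return it places no restriction on $n$, $m$ or $V$.

**Theorem 3.2.** *Assume (2.1), and let $\eta=CK^2\big(\sqrt{D/n}+D/n\big)$ with a suitable absolute constant $C$. With probability at least $1-\delta$, simultaneously for all $m\ge1$ and $V>0$,*
$$\mathcal E_m(V)\le\big(\kappa_m(V)\wedge\kappa'_m(V)\big)\big((1+\eta)^m-1\big).$$

As $\delta\to0$ the bound grows like $(\log(1/\delta)/n)^m$, which recovers the $(1/m)$-subexponential tail of [16]. Unlike (1.1), it is summable over $m$ for every $V$.

**Corollary 3.3.** *On the event of Theorem 3.2, for every $M\in\mathbb N\cup\{\infty\}$, every $V>0$, and all sequences in $\mathcal X$ of 1-variation at most $V$,*
$$\big|\tilde{\mathsf k}_{\mathrm{Sig}_{\le M}}(\mathbf x,\mathbf y)-\mathsf k_{\mathrm{Sig}_{\le M}}(\mathbf x,\mathbf y)\big|\le\eta\,(LV)^2e^{2LV\sqrt{1+\eta}}.$$

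Thus the number of frequencies per level can be chosen independently of the truncation level.

**Optimality.** Both theorems are sharp for the Gaussian kernel.

**Theorem 3.4.** *Let $\mathsf k$ be Gaussian and $n\ge mD_0$. There are positive constants $c(A),\delta(A),c'(m),\delta_0$, depending only on the displayed arguments, such that the following holds.*

*(i) If $A\ge1$, $LV\le A$, $\delta\le\delta(A)$, and $\mathcal X$ contains a closed ball of diameter $V$, then*
$$\mathbb P\Big[\mathcal E_m(V)\ge c(A)\,\kappa_m(V)\sqrt{mD_0/n}\Big]>\delta .$$

*(ii) If $\delta\le\delta_0$ and $\mathcal X$ contains a closed ball of diameter $1/L$, then for every $V>0$,*
$$\mathbb P\Big[\mathcal E_m(V)\ge c'(m)\big(\kappa_m(V)\wedge\kappa'_m(V)\big)\sqrt{D_0/n}\Big]>\delta .$$

The upper bounds contain $D$ where the lower bounds contain $D_0$. These are comparable when $L|\mathcal X|$ is bounded. From level two on, the diameter in fact affects only a term of order $1/n$, which gives the second case below.

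**Corollary 3.5.** *In the setting of Theorem 3.4(i), suppose that either*

- *$L|\mathcal X|\le A$ and $n\ge C(A)\,mD_0$, or*
- *$m\ge2$ and $n\ge C(A)\big(mD_0+D^2/(mD_0)\big)$.*

*Then, up to factors depending only on $A$, the $(1-\delta)$-quantile of $\mathcal E_m(V)$ equals*
$$\frac{(LV)^{2m}}{(m!)^2}\sqrt{\frac{m\,(d+\log(1/\delta))}{n}}.$$

## 4. Conclusion

For the Gaussian kernel and bounded variation, the uniform error of RFSF relative to the natural size of level $m$ has order $\sqrt{md/n}$. The exponential dependence on the level in the earlier guarantee is therefore not a property of the estimator.

We have not optimized the constants or the powers of $K$, and we have not determined the order when $m$ and $LV$ grow together. The two projected variants of RFSF in [16] incur a further projection error, which we do not study. Its sharp uniform order is a natural next question.

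## Appendix A. Concentration of measure

Replacing $w$ by $w/L$ and $x$ by $Lx$, **we assume $L=1$ in all appendices.**

**Classic inequalities.** We use symmetrization, Doob's $L^q$ maximal inequality (whose constant is at most $2$ for $q\ge2$), and two further facts.

- *Contraction* [8, Thm. 4.12]. Let $\sigma_j$ be independent random signs, and let $\phi_j$ be 1-Lipschitz with $\phi_j(0)=0$. For bounded $\mathcal T\subset\mathbb R^N$, we have $\mathbb E\sup_{t\in\mathcal T}|\sum_j\sigma_j\phi_j(t_j)|\le2\,\mathbb E\sup_{t\in\mathcal T}|\sum_j\sigma_jt_j|$.
- *Nets* [5, Ch. 4]. A ball of radius $R$ in $\mathbb R^d$ has an $r$-net of size at most $(1+2R/r)^d$. There is a set $\mathcal U$ of at most $9^d$ unit vectors such that $\|G\|\le2\max_{u\in\mathcal U}|u^\top Gu|$ for all symmetric $G$.

The next lemma is Yurinskii's martingale argument [17].

**Lemma A.1** (Subexponential envelope). *Let $w_1,\dots,w_N$ be independent, and let $S=\sup_\zeta|\sum_j(f_j(\zeta,w_j)-\mathbb Ef_j(\zeta,w_j))|$ be measurable. Suppose that $|f_j(\zeta,w)|\le\xi(w)$ and $\mathbb E\xi(w_j)^k\le k!b^k$ for all $k\ge1$. Then $\|S\|_q\le\mathbb ES+Cb(\sqrt{Nq}+q)$ for $q\ge1$.*

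*Proof.* Replacing $w_j$ by $w'_j$ changes $S$ by at most $\xi(w_j)+\xi(w_j')$. Hence the Doob martingale differences $X_j$ of $S$ satisfy $|X_j|\le\xi(w_j)+\mathbb E\xi(w_j)$, and their conditional $k$-th absolute moments are at most $k!(2b)^k$. For $|\lambda|\le1/(4b)$ it follows that
$$\mathbb E[e^{\lambda X_j}\mid w_1,\dots,w_{j-1}]\le1+\sum_{k\ge2}(2b|\lambda|)^k\le e^{8b^2\lambda^2}.$$
Chernoff's bound gives $\mathbb P[|S-\mathbb ES|>Cb(\sqrt{Nt}+t)]\le2e^{-t}$. Integrating this tail proves the claim. ∎

**Change of measure.** Let $\mathbb P$ and $\mathbb P_u$ be the laws of $N$ independent samples from $\mathcal N(0,I)$ and $\mathcal N(0,I+\gamma uu^\top)$, respectively.

**Lemma A.2** (Hidden direction). *Let $\delta\le1/10$ and $\gamma=\frac14\sqrt{D_0/N}\le\frac14$. If an event $E$ has $\mathbb P_u[E]\ge1/2$ for every unit vector $u$, then $\mathbb P[E]>\delta$.*

*Proof.* Let $u,u'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and let $\mathcal L$ be the average of $d\mathbb P_u/d\mathbb P$ over $u$. Then
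$$\mathbb E\mathcal L^2\overset{(a)}=\mathbb E\big(1-\gamma^2\langle u,u'\rangle^2\big)^{-N/2}\overset{(b)}\le\delta^{-1/16}\,\mathbb Ee^{d\langle u,u'\rangle^2/16}\overset{(c)}\le2\delta^{-1/16}.$$
Here (a) is a Gaussian integral, and (b) uses $-\log(1-x)\le2x$ on $[0,\frac12]$. For (c), a normalized sum $X$ of independent signs satisfies $\mathbb Ee^{X^2/16}\le(7/8)^{-1/2}$. By Cauchy–Schwarz, $\frac14\le\mathbb P[E]\,\mathbb E\mathcal L^2$. Thus $\mathbb P[E]\ge\delta^{1/16}/8>\delta$. ∎

## Appendix B. Random Fourier Features

Fix $R\ge0$, and let $D$ be defined with $R$ in place of $|\mathcal X|$. Put $q=4D\ge4$. By Markov's inequality, a random variable $X$ exceeds $e\|X\|_q$ with probability at most $\delta$. Define
$$H(z)=\mathbb E\big[ww^\top\cos\langle w,z\rangle\big],\qquad G_p(z)=\frac1n\sum_{j=1}^nw_{pj}w_{pj}^\top\cos\langle w_{pj},z\rangle-H(z),$$
so that $\|H(z)\|\le1$.

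Call a sequence $(z_p)$ *admissible* if $\|z_p\|\le R$ for all $p$ and $\sum_p\|z_{p+1}-z_p\|\le1/K$. For an interval $I$ of positive integers, let
$$M_I=\sup\Big\|\sum_{p\in J}G_p(z_p)\Big\|,$$
where the supremum is over subintervals $J\subset I$ and admissible $(z_p)_{p\in J}$. Finally, set
$$\eta_p=M_{\{p\}}\vee\sup_{\|z\|\le R}|\tilde{\mathsf k}_p(z)-\mathsf k(z)|,\qquad\bar\eta=\sup_{m\ge1}\frac1m\sum_{p=1}^m\eta_p .$$

**Lemma B.1** (Errors summed along a short path). *Under (2.1),*
$$\|M_I\|_q\le CK^2\Big(\sqrt{\frac{|I|D}n}+\frac Dn\Big),\qquad\|\bar\eta\|_q\le CK^2\Big(\sqrt{\frac Dn}+\frac Dn\Big).$$

*Proof.* *Reduction.* We may take $I=[\ell]$. Put $N=n\ell$, and let $M'_I$ be the supremum restricted to $J=I$. An admissible sequence on $J$ extends to $I$ by constants, and a sum over $J$ is a difference of two initial sums. The suprema of the norms of the initial sums form a submartingale, so Doob's inequality gives $\|M_I\|_q\le4\|M'_I\|_q$.

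Let $u$ range over $\mathcal U$, and let $z$ range over a $(1/K)$-net of the ball of radius $R$. There are at most $9^d(1+2KR)^d\le e^{2q}$ pairs $(u,z)$. With $\xi_{pj}=\langle w_{pj},u\rangle^2$, we have $nM_I'\le2\max_{u,z}S_{u,z}$, where
$$S_{u,z}=\sup_\zeta\Big|\sum_{p,j}\big(f_{pj}(\zeta)-\mathbb Ef_{pj}(\zeta)\big)\Big|,\qquad f_{pj}(\zeta)=\xi_{pj}\cos\langle w_{pj},z+\zeta_p\rangle .$$
This supremum is over all $\zeta$ with $\|\zeta_1\|+\sum_p\|\zeta_{p+1}-\zeta_p\|\le2/K$.

*Expectation.* With independent signs $\sigma_{pj}$, put $Y_p=\sum_j\sigma_{pj}\xi_{pj}w_{pj}$. Then
$$\begin{aligned}\mathbb ES_{u,z}&\overset{(a)}\le2\sqrt{N\,\mathbb E\xi^2}+4\,\mathbb E\sup_\zeta\Big|\sum_p\langle Y_p,\zeta_p\rangle\Big|\\&\overset{(b)}\le2K^2\sqrt{2N}+\frac8K\,\mathbb E\max_k\Big\|\sum_{p\ge k}Y_p\Big\|\overset{(c)}\le CK^2\sqrt{Nd}.\end{aligned}$$
In (a) we symmetrize, separate the term $\zeta=0$, and apply contraction conditionally on the frequencies. This is possible because $f_{pj}(\zeta)-f_{pj}(0)$ is a 1-Lipschitz function of $\xi_{pj}\langle w_{pj},\zeta_p\rangle$ that vanishes at zero. Step (b) is summation by parts. Step (c) is Doob's $L^2$ inequality together with the Hölder bound $\mathbb E[\xi^2\|w\|^2]\le6K^6d$.

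*Conclusion.* Lemma A.1 with $b=K^2$ gives $\|S_{u,z}\|_q\le CK^2(\sqrt{Nq}+q)$. A maximum over $e^{2q}$ variables costs at most a factor $e^2$ in $L^q$, which proves the first bound.

The same argument with $\xi\equiv1$ and $\ell=1$ controls $\tilde{\mathsf k}_p-\mathsf k$, and hence $\|\eta_1\|_q$. The averages of the i.i.d. variables $\eta_p$ form a reverse martingale, so $\|\bar\eta\|_q\le2\|\eta_1\|_q$. ∎

## Appendix C. Products along order statistics

No random features appear in this appendix. Let $\mathbb S$ be the unit sphere of a separable real Hilbert space. For $a,b\in\mathbb S$, put
$$\rho(a,b)=\sqrt{1-\langle a,b\rangle^2}=\|a\otimes a-b\otimes b\|/\sqrt2 ,$$
which is a pseudometric. For a bounded operator $T$,
$$|\langle a,Ta\rangle-\langle b,Tb\rangle|\le\|T\|\,\|a-b\|\,\|a+b\|=2\|T\|\rho(a,b). \tag{C.1}$$

**Anti-concentration.** Fix $a_1,\dots,a_m\in\mathbb S$. For an interval $B\subset[m]$, let $(t_p)_{p\in B}$ be the order statistics of $|B|$ independent uniform variables on $[0,1]$, and define
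$$\Pi(B)=\sup_b\ \mathbb E\exp\Big(-\frac14\sum_{p\in B}\rho\big(a_p,b(t_p)\big)^2\Big).$$
The supremum is over all Borel maps $b:[0,1]\to\mathbb S$. Call $B$ *traceable* if $\Pi(B)>0.95$. Singletons are traceable.

**Lemma C.1** (Partition). *There is a partition of $[m]$ into $\nu$ traceable intervals such that $\Pi([m])\le e^{-(\nu-1)/60}$.*

*Proof.* Start with $[m]$, and stop as soon as the remaining interval is empty or traceable. Otherwise remove its shortest non-traceable initial segment $B$. Also remove the next index, if there is one, and call it a separator. Since $B$ without its last point is traceable, each round removes at most three traceable intervals. If there are $N$ rounds, then $\nu\le3N+1$.

Fix $b$ and condition on the values of $t_p$ at the separators. The blocks delimited by the separators are then independent, and each consists of uniform order statistics on a subinterval of $[0,1]$. Each removed segment $B$ is such a block. After an affine change of time, it contributes a factor of at most $\Pi(B)\le0.95$. All other factors are at most $1$. Hence $\Pi([m])\le0.95^N\le e^{-N/20}$. ∎

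The next lemma shows that $(a_p)$ varies slowly inside a traceable interval, although no regularity is assumed of $b$.

**Lemma C.2** (Shift). *Let $B$ be traceable, and let $W\subset B$ be an interval of $\ell$ elements with at least $\ell$ elements of $B$ on each side. For every power of two $r<\ell$,*
$$\omega(r):=\Big(\sum_{p:\ p,\,p+r\in W}\rho(a_p,a_{p+r})^2\Big)^{1/2}\le4+\frac{8r}{\sqrt\ell}.$$

*Proof.* Choose $b$ such that $Z=\sum_{p\in B}\rho(a_p,b(t_p))^2$ satisfies $\mathbb Ee^{-Z/4}>0.95$. Then $\mathbb P[Z>4]\le0.05/(1-e^{-1})<0.1$.

*Small shifts.* Suppose $r\le\sqrt\ell$. Let $J=\{p:p,p+r\in W\}$, and let $i,j\ge\ell$ be the numbers of elements of $B$ to the left and to the right of $W$. For real $\alpha,\beta\ge0$ with $\alpha+\beta=i+j+r$, the Dirichlet integral shows that
$$f_{\alpha,\beta}(\tau)=\frac{|B|!}{\Gamma(\alpha+1)\Gamma(\beta+1)}(\min\tau)^\alpha(1-\max\tau)^\beta$$
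is a probability density on the increasing vectors $\tau\in[0,1]^J$. The vector $(t_p)_{p\in J}$ has density $f=f_{i,j+r}$, and $(t_{p+r})_{p\in J}$ has density $f'=f_{i+r,j}$. Since $\sqrt{ff'}$ is a multiple of $f_{i+r/2,\,j+r/2}$,
$$\int\sqrt{ff'}=\phi(i)\phi(j),\qquad\phi(x)=\frac{\Gamma(x+1+r/2)}{\sqrt{\Gamma(x+1)\Gamma(x+1+r)}}.$$
The bound $(\log\Gamma)''(x+1)=\sum_{k\ge1}(x+k)^{-2}\le1/x$ gives $\phi(x)\ge e^{-r^2/(8x)}$. Therefore $\int\sqrt{ff'}\ge e^{-1/4}>0.77$.

Now consider the sets
$$E=\Big\{\tau:\sum_{p\in J}\rho(a_p,b(\tau_p))^2\le4\Big\},\qquad E'=\Big\{\tau:\sum_{p\in J}\rho(a_{p+r},b(\tau_p))^2\le4\Big\}.$$
We have $\int_Ef\ge0.9$ and $\int_{E'}f'\ge0.9$. If the sets were disjoint, Cauchy–Schwarz on $E$ and on its complement would give $\int\sqrt{ff'}\le2\sqrt{0.1}<0.64$. So they have a common point $\tau$. The triangle inequality through $(b(\tau_p))_{p\in J}$ now yields $\omega(r)\le4$.

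*Large shifts.* If $r>\sqrt\ell$, let $r_0$ be the largest power of two not exceeding $\sqrt\ell$. The triangle inequality gives $\omega(r)\le(r/r_0)\,\omega(r_0)\le8r/\sqrt\ell$. ∎

**Summation over scales.** A *dyadic interval* is a set $\{j\ell+1,\dots,(j+1)\ell\}\subset[m]$ with $\ell$ a power of two. Given numbers $\mu_I\ge0$ indexed by the dyadic intervals, define
$$Q_r(W)=\Big(\sum_{I\subset W,\ |I|=r}\mu_I^2\Big)^{1/2},\qquad\Xi(\mu)=\sum_{\ell\le m}\ \max_{|W|=\ell}\ \sum_{r\le\ell}\Big(\frac1{\sqrt r}+\sqrt{\frac r\ell}\Big)Q_r(W).$$
Here $I,W$ are dyadic, and $r,\ell$ are powers of two. The set $[m]$ is a disjoint union of dyadic intervals of distinct lengths, so
$$\Big(\sum_{p=1}^m\mu_{\{p\}}^2\Big)^{1/2}\le\Xi(\mu). \tag{C.2}$$
We say that operators $T_1,\dots,T_m$ are *controlled by $\mu$* if $T_I:=\sum_{p\in I}T_p$ satisfies $\|T_I\|\le\mu_I$ for every dyadic $I$.

**Lemma C.3** (Cancellation on a traceable interval). *If $(T_p)$ is controlled by $\mu$ and $B$ is traceable, then $\big|\sum_{p\in B}\langle a_p,T_pa_p\rangle\big|\le72\,\Xi(\mu)$.*

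*Proof.* *Whitney decomposition.* Call a dyadic $W\subset B$ interior if it is a singleton or has at least $|W|$ elements of $B$ on each side. The maximal interior intervals partition $B$. If $W$ has at least $3|W|$ elements of $B$ on each side, then its dyadic parent is interior. Hence at most six maximal intervals have any given length.

*One interval.* Let $W$ be interior, of length $\ell$. For powers of two $r\le\ell$, put
$$\Phi_r=\sum_{I\subset W,\ |I|=r}\frac1r\sum_{p\in I}\langle a_p,T_Ia_p\rangle .$$
Then $\Phi_1=\sum_{p\in W}\langle a_p,T_pa_p\rangle$ and $|\Phi_\ell|\le Q_\ell(W)$. For $r<\ell$ and $p\in I$, let $p'=p\pm r$ be the corresponding point of the dyadic sibling of $I$. We have
$$\begin{aligned}|\Phi_r-\Phi_{2r}|&=\Big|\sum_I\frac1{2r}\sum_{p\in I}\big(\langle a_p,T_Ia_p\rangle-\langle a_{p'},T_Ia_{p'}\rangle\big)\Big|\overset{(a)}\le\sum_I\frac{\mu_I}r\sum_{p\in I}\rho(a_p,a_{p'})\\&\overset{(b)}\le\sqrt{\frac2r}\,Q_r(W)\,\omega(r)\overset{(c)}\le12\Big(\frac1{\sqrt r}+\sqrt{\frac r\ell}\Big)Q_r(W),\end{aligned}$$
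where (a) is (C.1), (b) is Cauchy–Schwarz, and (c) is Lemma C.2. Summing over $r$, and then over the maximal interior intervals, proves the claim. ∎

**Perturbing a product.** We now combine the three lemmas. A complex parameter lets us treat all orders of the perturbation together.

**Proposition C.4** (Perturbation bound). *Let $s,t$ be independent vectors of $m$ uniform order statistics on $[0,1]$. Let $a,b:[0,1]\to\mathbb S$ and $\chi(s,t)\in[0,1]$ be Borel. Let $T_p=T_p(s,t)$ be measurable operators that are controlled by the same $\mu$ for all $s,t$. Put*
$$h_p=\langle a(s_p),b(t_p)\rangle,\qquad e_p=\langle a(s_p),T_pb(t_p)\rangle .$$
*If $\Xi=\Xi(\mu)\le c_0:=1/4320$, then*
$$\Big|\mathbb E_{s,t}\Big[\chi\Big(\prod_p(h_p+e_p)-\prod_ph_p\Big)\Big]\Big|\le\frac{3\,\Xi}{c_0}.$$

*Proof.* We may assume $\Xi>0$. Consider the polynomial $F(\theta)=\mathbb E_{s,t}[\chi\prod_p(h_p+\theta e_p)]$ on the complex disc $|\theta|\le c_0/\Xi$.

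Fix $s$, put $a_p=a(s_p)$, and take the partition of Lemma C.1. Its size $\nu$ does not depend on $t$. Write $b_p=b(t_p)$ and $Z=\sum_p(1-h_p^2)=\sum_p\rho(a_p,b_p)^2$. Observe that
$$h_pe_p=\langle a_p,T_pa_p\rangle+\langle a_p,T_p(h_pb_p-a_p)\rangle,\qquad\|h_pb_p-a_p\|^2=1-h_p^2 .$$
Lemma C.3 and (C.2) therefore give, for every $t$,
$$\Big|\sum_ph_pe_p\Big|\le72\nu\,\Xi+\Xi\sqrt Z,\qquad\sum_pe_p^2\le\Xi^2 .$$
Using $|\zeta|\le e^{(|\zeta|^2-1)/2}$ for $\zeta\in\mathbb C$, and then $c_0\sqrt Z\le Z/4+c_0^2$, we obtain
$$\prod_p|h_p+\theta e_p|\le\exp\Big(-\frac Z2+|\theta|\Big|\sum_ph_pe_p\Big|+\frac{|\theta|^2}2\sum_pe_p^2\Big)\le\exp\Big(-\frac Z4+\frac\nu{60}+\frac32c_0^2\Big).$$
By Lemma C.1, $\mathbb E_te^{-Z/4}\le e^{-(\nu-1)/60}$. So the expectation of the left side over $t$ is at most $e^{1/60+3c_0^2/2}<2$, for every $s$.

It follows that $|F(\theta)-F(0)|\le3$ on the disc. The Schwarz lemma gives $|F(1)-F(0)|\le3\Xi/c_0$. ∎

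## Appendix D. Bounds on Signature Kernels

**Integral representation.** Let $\mathbf x,\mathbf y$ have 1-variations $V_{\mathbf x},V_{\mathbf y}>0$; otherwise both kernels vanish for $m\ge1$. Let $x,y:[0,1]\to\mathbb R^d$ be their piecewise linear interpolations at constant speed, with unit tangents $u(\cdot),v(\cdot)$. Take $s,t$ as in Proposition C.4. Let $\chi$ be the indicator that the $s_p$ lie in distinct segments of $x$ and the $t_p$ lie in distinct segments of $y$. Put
$$z_p=x(s_p)-y(t_p),\qquad h_p=u(s_p)^\top H(z_p)v(t_p),\qquad e_p=u(s_p)^\top G_p(z_p)v(t_p).$$

**Lemma D.1** (Order statistics representation). *We have*
$$\mathsf k_{\mathrm{Sig}_m}=\frac{(V_{\mathbf x}V_{\mathbf y})^m}{(m!)^2}\,\mathbb E_{s,t}\Big[\chi\prod_ph_p\Big],\qquad\tilde{\mathsf k}_{\mathrm{Sig}_m}=\frac{(V_{\mathbf x}V_{\mathbf y})^m}{(m!)^2}\,\mathbb E_{s,t}\Big[\chi\prod_p(h_p+e_p)\Big].$$

*Proof.* The difference $\delta^2_{i,j}\mathsf k$ is the integral of the mixed derivative $\dot x^\top H(x-y)\dot y$ over the product of the $i$-th time segment of $x$ and the $j$-th time segment of $y$. The same holds for $\tilde{\mathsf k}_p$ with $H+G_p$. Summing as in (2.2) gives the integral over ordered $s,t$ with $\chi=1$. The pair $(s,t)$ has density $(m!)^2$. ∎

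**Proofs of the upper bounds.** Let $\mathcal P_R$ be the class of pairs of sequences in $\mathbb R^d$ with $\max_{i,j}\|x_i-y_j\|\le R$. For such pairs, $\|z_p\|\le R$ by convexity of the norm. We prove Theorems 3.1 and 3.2 over $\mathcal P_R$, with $D$ as in Appendix B. The stated results are the case $R=|\mathcal X|$.

*Proof of Theorem 3.1.* *Lifting to unit vectors.* Let $\mathcal H=L^2(\Lambda;\mathbb R^2)\oplus\mathbb R^d\oplus\mathbb R^d$. Denote by $\dot\varphi(x)u$ the function $w\mapsto\langle w,u\rangle(-\sin\langle w,x\rangle,\cos\langle w,x\rangle)$, and define
$$U(x)u=\big(\dot\varphi(x)u,\,(\mathrm{Id}-\Sigma)^{1/2}u,\,0\big),\qquad U'(y)v=\big(\dot\varphi(y)v,\,0,\,(\mathrm{Id}-\Sigma)^{1/2}v\big).$$
These are linear isometries $\mathbb R^d\to\mathcal H$ with $U(x)^*U'(y)=H(x-y)$. They are $\sqrt2K^2$-Lipschitz in the base point, because for a unit vector $u$,
$$\|(U(x)-U(x'))u\|^2\le\mathbb E\big[\langle w,u\rangle^2\langle w,x-x'\rangle^2\big]\le2K^4\|x-x'\|^2 .$$
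Write $U_p=U(x(s_p))$ and $U'_p=U'(y(t_p))$. With
$$a(\cdot)=U(x(\cdot))u(\cdot),\qquad b(\cdot)=U'(y(\cdot))v(\cdot),\qquad T_p=U_pG_p(z_p)U_p'^*,$$
the quantities $h_p,e_p$ of Lemma D.1 agree with those of Proposition C.4.

*Controlling $(T_p)$.* Let
$$\lambda_p=\sum_{k<p}\big(\|x(s_{k+1})-x(s_k)\|+\|y(t_{k+1})-y(t_k)\|\big)\in[0,2V].$$
Split a dyadic interval $I$ according to the value of $\lfloor K\lambda_p\rfloor$. This gives at most $1+2KV$ intervals $J=\{p_0,\dots,p_1\}$, and $(z_p)$ is admissible on each of them. Hence $S_p=\sum_{k=p_0}^pG_k(z_k)$ has norm at most $M_I$ for $p\in J$. Summation by parts gives
$$\sum_{p\in J}T_p=U_{p_1}S_{p_1}U_{p_1}'^*+\sum_{p=p_0}^{p_1-1}\big(U_pS_pU_p'^*-U_{p+1}S_pU_{p+1}'^*\big),$$
which has norm at most $M_I\big(1+\sqrt2K^2(\lambda_{p_1}-\lambda_{p_0})\big)$. Summing over $J$ shows that $(T_p)$ is controlled by
$$\mu_I=(1+5K^2V)M_I .$$
This control depends neither on $\mathbf x,\mathbf y$ nor on $s,t$.

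*Bounding $\Xi$.* The assumption $\varepsilon\le1$ implies $n\ge D$. Lemma B.1 then gives $\|\mu_I\|_q\le\sigma\sqrt{|I|}$, where $\sigma=C_1K^2(1+K^2V)\sqrt{D/n}$ and $C_1$ is absolute. By Minkowski's inequality in $L^{q/2}$, $\|Q_r(W)\|_q\le\sigma\sqrt\ell$ whenever $|W|=\ell$.

The weights $r^{-1/2}+(r/\ell)^{1/2}$ sum to less than $7$, there are at most $m/\ell$ dyadic intervals of length $\ell$, and $q\ge4$. Summing over powers of two $\ell$,
$$\|\Xi(\mu)\|_q\le\sum_{\ell\le m}(m/\ell)^{1/4}\cdot7\sigma\sqrt\ell\le44\,\sigma\sqrt m .$$

*Conclusion.* Choose the constant in the definition of $\varepsilon$ so that $44e\,\sigma\sqrt m\le c_0\varepsilon/3$. With probability at least $1-\delta$ we then have $\Xi(\mu)\le c_0\varepsilon/3$. On this event, Proposition C.4 and Lemma D.1 bound the error of every pair by $\varepsilon\kappa_m(V)$. ∎

*Proof of Theorem 3.2.* By Lemma B.1, $\bar\eta\le\eta$ with probability at least $1-\delta$. Suppose that numbers $g_p,\tilde g_p$ satisfy $|g_p|\le\alpha_p$ and $|\tilde g_p-g_p|\le\alpha_p\eta_p$. Expanding the product and applying the AM–GM inequality gives
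$$\Big|\prod_p\tilde g_p-\prod_pg_p\Big|\le\Big(\prod_p\alpha_p\Big)\big((1+\bar\eta)^m-1\big). \tag{D.1}$$
With $\alpha_p=1$, Lemma D.1 yields the bound involving $\kappa_m$.

For $\kappa_m'$, fix in (2.2) the indices $i_p,j_p$ with $p$ even. For odd $p$, the pairs $(i_p,j_p)$ then range independently over integer rectangles, possibly empty, so their sums factorize. The sum of $\delta^2_{i,j}f$ over a nonempty rectangle telescopes to four signed values of $f$. Thus (D.1) applies with $\alpha_p=4$ for odd $p$.

For even $p$, the integral formula in the proof of Lemma D.1 allows $\alpha_p=\|x_{i_p+1}-x_{i_p}\|\,\|y_{j_p+1}-y_{j_p}\|$. The product of these factors, summed over the increasing even-position indices, is at most $(V^r/r!)^2$ with $r=\lfloor m/2\rfloor$. ∎

*Proof of Corollary 3.3.* Since $(1+\eta)^m-1\le m\eta(1+\eta)^{m-1}$,
$$\sum_{m\ge1}\mathcal E_m(V)\le\eta V^2\sum_{k\ge0}\Big(\frac{(V\sqrt{1+\eta})^k}{k!}\Big)^2\le\eta V^2e^{2V\sqrt{1+\eta}}.\qquad∎$$

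**Proofs of optimality.**

*Proof of Theorem 3.4.* *A criterion.* Use the notation of Lemma A.2 with $N=mn$, so that $m\gamma=\frac14\sqrt{mD_0/n}\le\frac14$. We regard $\mathcal E_m(V)$ as a fixed function of the $N$ frequencies. Suppose there are numbers $\alpha,c_1>0$ and $y_0$, and for each unit vector $u$ a statistic $Y_u$, such that
$$\mathcal E_m(V)\ge\alpha|Y_u-y_0|,\qquad\mathbb E_uY_u-y_0\ge c_1m\gamma,\qquad\operatorname{Var}_uY_u\le Cm/n. \tag{D.2}$$
Chebyshev's inequality gives $\mathbb P_u[Y_u-y_0<c_1m\gamma/2]\le64C/(c_1^2D_0)$. This is at most $\frac12$ once $\delta$ is small in terms of $c_1$. Lemma A.2 then yields
$$\mathbb P\Big[\mathcal E_m(V)\ge\tfrac18c_1\alpha\sqrt{mD_0/n}\Big]>\delta .$$

To check the variance condition, note that independent variables $X_p$ with $|\mathbb EX_p|\le1+\gamma$ and $\operatorname{Var}X_p\le7/n$ satisfy
$$\operatorname{Var}\prod_{p=1}^mX_p\le(1+\gamma)^{2m}\big((1+7/n)^m-1\big)\le Cm/n, \tag{D.3}$$
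because $m\gamma\le\frac14$ and $m\le n$.

*Straight lines.* Let $\mathbf x=\mathbf y$ be an equally spaced sample of a segment in $\mathcal X$ of length $\lambda\le V$ and direction $u$. As the mesh tends to zero, $\chi\to1$ almost surely. Put $\tau_p=s_p-t_p$, and let
$$g(\tau)=\mathbb E_{\xi\sim\mathcal N(0,1)}[\xi^2\cos(\tau\xi)]=(1-\tau^2)e^{-\tau^2/2},\qquad\psi(\lambda)=\mathbb E_{s,t}\prod_pg(\lambda\tau_p).$$
By Lemma D.1 and dominated convergence, the first condition of (D.2) holds with $\alpha=\kappa_m(\lambda)$, $y_0=\psi(\lambda)$ and
$$Y_u=\mathbb E_{s,t}\prod_p\frac1n\sum_j\langle w_{pj},u\rangle^2\cos\big(\lambda\tau_p\langle w_{pj},u\rangle\big).$$
For fixed $s,t$, each factor has variance at most $3(1+\gamma)^2/n$ under $\mathbb P_u$. So (D.3) and Jensen's inequality give the variance condition. Moreover, $\mathbb E_uY_u=(1+\gamma)^m\psi(\lambda\sqrt{1+\gamma})$.

We have $|g|\le1$, $|g'(\tau)|\le3|\tau|$, and
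$$\mathbb E\sum_p\tau_p^2=2\sum_{p=1}^m\frac{p(m+1-p)}{(m+1)^2(m+2)}=\frac m{3(m+1)}\le\frac13 .$$
Hence $|\psi'(\lambda)|\le\lambda$. Whenever $\psi(\lambda)\ge0$, it follows that
$$\mathbb E_uY_u-y_0\ge\big((1+\gamma)^m-1\big)\psi(\lambda)-(1+\gamma)^m\frac{\lambda^2\gamma}2\ge\gamma\big(m\psi(\lambda)-\lambda^2\big). \tag{D.4}$$

*Proof of (i).* By the Glivenko–Cantelli theorem, $\pi_m=\mathbb P[\max_p|\tau_p|>1/(2A)]\to0$ as $m\to\infty$. Also $g(\tau)\ge e^{-2\tau^2}$ for $|\tau|\le\frac12$, and $\mathbb P[\sum_p\tau_p^2\le1]\ge\frac23$. Therefore
$$\psi(\lambda)\ge\big(\tfrac23-\pi_m\big)e^{-2A^2}-\pi_m\qquad\text{for }\lambda\le A .$$
For $m$ at least some $m_0(A)$, take $\lambda=V$. Then (D.4) gives (D.2) with $c_1=e^{-2A^2}/4$.

For $m<m_0(A)$, take $\lambda=V\wedge\frac12$. Then $\psi(\lambda)\ge1-\lambda^2/2\ge\frac78$, so (D.2) holds with $c_1=\frac12$. In this case $\kappa_m(\lambda)\ge(2A)^{-2m_0(A)}\kappa_m(V)$, which completes the proof of (i).

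*Proof of (ii).* If $V\le6m$, apply (i) with $A=1$ and variation $V\wedge1$, and use $\kappa_m(V\wedge1)\ge(6m)^{-2m}\kappa_m(V)$.

If $V>6m$, put $r=\lfloor m/2\rfloor$ and $k=\lfloor(V-1)/2\rfloor$. Let $\mathbf x=\mathbf y$ alternate for $2k+1$ steps between two points of $\mathcal X$ that differ by $u$. Then $\delta^2_{i,j}\tilde{\mathsf k}_p=(-1)^{i+j}(2-2\tilde{\mathsf k}_p(u))$. The coefficient of $\zeta^m$ in $(1+\zeta)(1-\zeta^2)^k$ is $\pm\binom kr$, so
$$\tilde{\mathsf k}_{\mathrm{Sig}_m}(\mathbf x,\mathbf x)=\binom kr^2\prod_p\big(2-2\tilde{\mathsf k}_p(u)\big),$$
and likewise for $\mathsf k$. The first condition of (D.2) thus holds with
$$\alpha=\binom kr^2(2-2e^{-1/2})^m,\qquad y_0=1,\qquad Y_u=\prod_p\frac{1-\tilde{\mathsf k}_p(u)}{1-e^{-1/2}}.$$
Under $\mathbb P_u$, each factor has variance at most $7/n$ and mean
$$1+\frac{1-e^{-\gamma/2}}{e^{1/2}-1}\in[1+\gamma/2,\,1+\gamma].$$
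So (D.2) holds with $c_1=\frac12$. Finally, $k-r\ge V/6$ gives $\binom kr\ge(V/6)^r/r!$. Hence $\alpha\ge c^m\kappa'_m(V)$ for an absolute $c>0$. ∎

*Proof of Corollary 3.5.* The lower bound is Theorem 3.4(i). If $|\mathcal X|\le A$, then $D\le C(A)D_0$, and the upper bound is Theorem 3.1.

Now consider the second case. For the Gaussian kernel, $\|H(z)\|\le(1+\|z\|^2)e^{-\|z\|^2/2}$. Choose $j_0=j_0(A)\ge2$ such that $\|H(z)\|\le2^{-j}$ whenever $j>j_0$ and $\|z\|\ge2^{j-1}-2A$. Theorem 3.1 over $\mathcal P_{2^{j_0}}$, with failure probability $\delta/2$, gives the required bound for pairs in that class.

Every other pair in $\mathcal X$ lies in $\mathcal P_{2^j}\setminus\mathcal P_{2^{j-1}}$ for some $j>j_0$ with $2^{j-1}<|\mathcal X|$. Both paths have length at most $A$, so $|h_p|\le2^{-j}$ for all $p$. Apply Lemma B.1 with $R=2^j$ and failure probability $2^{-j}\delta$, and write $\bar\eta_j$ for the corresponding $\bar\eta$. The hypothesis implies $n\ge2C(A)D$. Hence, with probability at least $1-\delta/2$, for all these $j$,
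$$\bar\eta_j\le C\sqrt{(jD_0\wedge D)/n}\le\tfrac14 .$$
By Lemma D.1 and the AM–GM inequality, the error of such a pair divided by $\kappa_m(V)$ is at most
$$(2^{-j}+\bar\eta_j)^m-2^{-jm}\le m\bar\eta_j(2^{-j}+\bar\eta_j)^{m-1}\le2\bar\eta_j(2^{-j}+\bar\eta_j)\le C\Big(\sqrt{\frac{D_0}n}+\frac Dn\Big),$$
where we used $m2^{2-m}\le2$ for $m\ge2$. Since $n\ge D^2/(mD_0)$, we have $D/n\le\sqrt{mD_0/n}$, and the proof is complete. ∎
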